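\documentclass[11pt, letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\allowdisplaybreaks
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\xb}{\mathbf x}
\newcommand{\eb}{\mathbf e}
\newcommand{\bv}{\bm v}
\newcommand{\bV}{\bm V}
\newcommand{\bI}{\bm I}
\newcommand{\btheta}{\bm\theta}
\newcommand{\bvt}{\bm\vartheta}
\newcommand{\bepsilon}{\bm\epsilon}
\newcommand{\bphi}{\bm\phi}
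\newcommand{\bpsi}{\bm\psi}
\newcommand{\bxi}{\bm\xi}
\newcommand{\bzeta}{\bm\zeta}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Online learning in bandits with predicted context and many actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the linear contextual bandit with $K$ actions in which the agent sees only a prediction of the $d$-dimensional context. Guo, Xu and Murphy assume that the prediction error changes each gap between two actions by at most a fraction $\rho<1$ of that gap, and obtain a regret bound of order $KdT^{2/3}$ at best. Exponential weights over linear policies gives $\tilde\cO(K\sqrt{dT})$. We prove the bound $\tilde\cO(K^{3/4}\sqrt{dT}/(1-\rho))$ for every $\rho<1$, against both the standard and the clipped benchmark. The errors may be biased, their variance is not needed, and the contexts may be degenerate and may depend on the history. In this model the rate is minimax optimal up to logarithmic factors for fixed $\rho$, $K\le d^2$ and $T\ge K^2d^2$. We also show that with many actions a polynomial dependence on $1/(1-\rho)$ is unavoidable. The key idea is to learn the linear model only from pairs of actions that are forecast to be nearly tied, where the prediction error is almost harmless. The algorithm does not run in polynomial time.
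\end{abstract}

\section{Introduction}

In a contextual bandit, an agent repeatedly sees a context, picks one of $K$ actions, and observes the reward of that action. The context that determines the reward is often hidden. A mobile health system, for example, may choose a message using a predicted stress level, while the user responds according to the actual one. Regressing rewards on such predictions is inconsistent, and algorithms built on this regression can have linear regret.

\citet{guo2023} formalized this problem for linear rewards. They showed that some restriction on the error is needed for sublinear regret, and assumed that it perturbs each gap between two actions by at most a fraction $\rho<1$. Their algorithm \texttt{MEB} also requires unbiased errors with known or estimable variance, and a fixed, well-conditioned sequence of true contexts. Their main result, Corollary 2.1 for two actions and Corollary C.1 for $K$ actions, bounds the regret against two benchmarks. The bounds contain the inverse of an eigenvalue parameter that cannot exceed $1/K$. Hence they are at best of order $KdT^{2/3}$ for the standard benchmark, and $K^{3/2}d\sqrt T$ for the clipped benchmark with exploration probability $p_0\le1/(2K)$. The authors asked whether $T^{2/3}$ is optimal and what happens when predictions are biased.

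If computation is ignored, the exponent of $T$ is easy to improve: a general-purpose algorithm run on a net of linear policies has regret $\tilde\cO(K\sqrt{dT})$ (Remark \ref{rem:exp4}). This settles the rate for bounded $K$. For larger $K$ it pays twice for the number of actions, once through the number of parameters and once through exploration. With exact contexts part of this cost can be avoided, but the methods that do so rely on least squares. We ask whether the same saving is possible with predicted contexts.

\medskip\noindent\textbf{Our contributions.} We give an algorithm, \texttt{NTB} (Near-Tie Bandit), whose regret against either benchmark is
\[
\tilde\cO\big(K^{3/4}\sqrt{dT}/(1-\rho)\big)
\]
with high probability (Theorem \ref{thm:regret}). Of the assumptions of \citet{guo2023}, it uses only boundedness and the condition on gaps. It also allows contexts that react to the history, as the treatment burden does in their simulation study. In this model we prove a lower bound $\Omega(K^{3/4}\sqrt{dT/\log K})$ for $K\le d^2$, which holds even without errors (Theorem \ref{thm:lower}). So for every fixed $\rho<1$ the exponent $3/4$ is optimal, and predicted contexts cost at most logarithmic factors over exact ones. Two further lower bounds show that errors do have a polynomial cost as $\rho\to1$, even when all contexts are fixed in advance.

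\subsection{Related work}

\noindent\textbf{Bandit with noisy context.} \citet{kirschner2019} give the agent the distribution of the current context. \citet{kim2017} and \citet{jose2024} use a probabilistic model of the context and its noise. \citet{guo2025} study inference, including for noisy contexts. We follow \citet{guo2023} in comparing with an oracle that sees the true context, without a model for the error distribution.

\medskip\noindent\textbf{Linear bandit with exact context.} Our model has $Kd$ parameters. For exact contexts fixed in advance, \citet{chu2011} give regret $\tilde\cO(\sqrt{KdT})$. For adaptive contexts, \citet{foster2020} give $\tilde\cO(K\sqrt{dT})$. The closest work in technique is \citet{jin2026}, who obtained the minimax rate $K^{1/4}\sqrt{DT}$ for $K\le D$ arbitrary adaptive feature vectors in $\RR^D$ and exactly linear rewards. With $D=Kd$, this is our upper bound in the case of no error. We borrow two ideas from that paper. The first is to correct a linear predictor by a short list of repairs (Lemma \ref{lem:repair}). The second, in the lower bound, is to hide a good action in the remaining posterior uncertainty. Jin's repairs are applied to a ridge estimate, which is inconsistent here. Jin's lower bound uses unrestricted feature vectors, so it does not apply to one shared context with a separate parameter for each action.

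\medskip\noindent\textbf{Bandit with misspecified rewards.} The case $\rho=0$ allows a shift common to all actions, as in the semiparametric bandit of \citet{krishnamurthy2018}. Misspecification proportional to the suboptimality gap is studied by \citet{liu2023} and \citet{liu2024}, whose guarantees need the proportion to shrink with the dimension. \citet{diakonikolas2024} consider rewards consistent with a linear ranking and compare with uniformly random play.

\medskip\noindent\textbf{Forecasting for decisions.} Choosing forecasts that pass a family of betting tests is known as defensive forecasting \citep{vovk2005}. We use the randomized minimax form of this idea \citep{foster2021}, with tests that depend on the decision induced by the forecast, as in \citet{noarov2023}. Our sampling rule extends inverse gap weighting \citep{abe1999,foster2020}. The new step is to use these tools to find and verify near ties, which replace the regression estimate.

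\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $\|\bv\|_{\bV}^2=\bv^\top\bV\bv$. The standard basis vectors are $\eb_a$. For a distribution $p$ and a function $g$ on $[K]$, $\EE_p g=\sum_ap(a)g(a)$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants, and $\tilde\cO$ also hides logarithmic factors. Ties in any maximization are broken by a fixed rule.

\section{Learning from near ties in bandit with predicted context}

\subsection{Problem setting}\label{sec:setting}

There are $K\ge2$ actions, with unknown parameters $\btheta_1^*,\dots,\btheta_K^*\in\RR^d$. At time $t\in[T]$ the environment chooses a true context $\xb_t$ and a prediction $\tilde\xb_t=\xb_t+\bepsilon_t$. Both may be random and may depend on the parameters and on the whole past. The agent sees only $\tilde\xb_t$. It draws $a_t$ from a distribution $\pi_t$ using fresh randomness, and receives $r_t=\langle\btheta^*_{a_t},\xb_t\rangle+\eta_t$. Let $\cF_t$ be generated by everything before time $t$ together with $(\xb_t,\tilde\xb_t)$. The noise $\eta_t$ has mean zero given $\cF_t$ and the agent's draws at time $t$. We write $\mu_t(a)=\langle\btheta_a^*,\xb_t\rangle$.

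\begin{assumption}[Boundedness]\label{ass:bounded}
For all $t$ and $a$, $\|\tilde\xb_t\|_2\le1$ and $\|\btheta_a^*\|_2\le R_\theta$. Whichever action is taken, $|r_t|\le R$; in particular $|\mu_t(a)|\le R$.
\end{assumption}

\begin{assumption}[Gap preservation]\label{ass:gap}
There is $\rho\in[0,1)$ such that, almost surely, for all $t\in[T]$ and $a,b\in[K]$,
\[
|\langle\btheta_a^*-\btheta_b^*,\bepsilon_t\rangle|\le\rho\,|\langle\btheta_a^*-\btheta_b^*,\xb_t\rangle|.
\]
\end{assumption}

These are Assumptions 2.1 and C.1 of \citet{guo2023}. We consider both of their benchmarks. Let $a_t^*=\argmax_a\mu_t(a)$.

\medskip\noindent\textbf{Setting 1.} (Standard setting) The benchmark $\pi_t^*$ plays $a_t^*$, and
\[
\Reg(T;\pi^*)=\sum_{t\in[T]}\big[\mu_t(a_t^*)-\EE_{\pi_t}\mu_t\big].
\]

\noindent\textbf{Setting 2.} (Clipped policy setting) Given $p_0\in[0,1/K)$, the agent must keep $\pi_t(a)\ge p_0$ for all $a$. Equivalently, $\pi_t=p_0+(1-Kp_0)q_t$ for a distribution $q_t$. The benchmark is $\bar\pi_t^*=p_0+(1-Kp_0)\pi_t^*$, and
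\begin{equation}\label{eq:clipped}
\Reg(T;\bar\pi^*)=\sum_{t\in[T]}\big[\EE_{\bar\pi_t^*}\mu_t-\EE_{\pi_t}\mu_t\big]=(1-Kp_0)\sum_{t\in[T]}\big[\mu_t(a_t^*)-\EE_{q_t}\mu_t\big].
\end{equation}
Setting 1 is the case $p_0=0$.

In describing and analyzing the algorithm, we divide rewards and parameters by $R$. Rewards then lie in $[-1,1]$, and $\|\btheta_a^*\|_2\le B:=\max\{1,R_\theta/R\}$. Let $D=Kd$, stack the parameters into $\btheta^*\in\RR^D$, and put $\bphi_{t,a}=\eb_a\otimes\tilde\xb_t$, so that $\langle\btheta^*,\bphi_{t,a}\rangle=\langle\btheta_a^*,\tilde\xb_t\rangle$.

\subsection{Estimation using tested forecasts}\label{sec:forecast}

\noindent\textbf{The bias of least squares.} To reach average regret $\alpha$, one typically samples actions whose gaps are of order $\alpha$. The linear model in $\tilde\xb_t$ misstates these gaps by up to $\rho\alpha$, so the total squared bias can be $T\rho^2\alpha^2$. At our target $\alpha\approx K^{1/4}\sqrt{D/T}$ this is $\rho^2\sqrt K D$. The argument of \citet{jin2026} needs a squared estimation error of order $D$ in the norm of the design matrix. The excess factor $\sqrt K$ cancels the gain.

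\medskip\noindent\textbf{Near ties.} Suppose instead that the design matrix contains only differences of actions whose gap is about $K^{-1/4}\alpha$. By Assumption \ref{ass:gap}, the linear model also gives them a small gap. The squared norm of $\btheta^*$ in this design is then about $T\alpha^2/\sqrt K\approx D$, so the zero vector is already a good enough estimate. Sorting the actions into about $K^{1/4}$ groups of nearly equal reward supplies such pairs, and comparing so few groups is cheap. The difficulty is that the groups depend on $\mu_t$, which is not determined by $\tilde\xb_t$ even if $\btheta^*$ is known. We therefore form the groups from a forecast of $\mu_t$, and make sure the forecast has the properties that we use.

\medskip\noindent\textbf{Our forecaster.} Forecasts lie in the grid $\cM=\{-1,-1+\frac1T,\dots,1\}^K$. There is a finite family of \emph{tests} $j$, with weights $\omega_j>0$ satisfying $\sum_j\omega_j\le1$. At time $t$, each candidate $m\in\cM$ determines an action distribution $p_t^m$ and, for each test, a \emph{bet} $g_{t,j}^m:[K]\to[-\frac14,\frac14]$. These may depend on the agent's past and on $\tilde\xb_t$. Test $j$ starts with wealth $W_{0,j}=\omega_j$. The agent finds a distribution $Q_t$ on $\cM$ such that
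\begin{equation}\label{eq:hedge}
\sum_jW_{t-1,j}\,\EE_{m\sim Q_t}\EE_{p_t^m}\big[g_{t,j}^m\cdot(\mu-m)\big]\le\frac1T\sum_jW_{t-1,j}\qquad\text{for all }\mu\in[-1,1]^K.
\end{equation}
It then draws $m_t\sim Q_t$ and $a_t\sim p_t:=p_t^{m_t}$. With $g_{t,j}:=g_{t,j}^{m_t}$, it updates
\begin{equation}\label{eq:wealth}
W_{t,j}=W_{t-1,j}\big[1+g_{t,j}(a_t)(r_t-m_t(a_t))\big].
\end{equation}
The resulting policy is $\pi_t=\EE_{m\sim Q_t}p_t^m$. The next theorem says that no test finds a large systematic error in the forecasts (proof in Appendix \ref{app:forecast}).

\begin{theorem}\label{thm:forecast}
A distribution satisfying \eqref{eq:hedge} always exists. Let $\Gamma_{t,j}=\EE_{p_t}[g_{t,j}\cdot(\mu_t-m_t)-8g_{t,j}^2]$. For $\delta\in(0,1)$, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:pass}
\sum_{t\in[T]}\Gamma_{t,j}\le1+2\log\frac4{\delta\omega_j}\qquad\text{for all }j.
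\end{equation}
\end{theorem}

\subsection{\texttt{NTB}: Online bandit algorithm based on near ties}\label{sec:ntb}

It remains to specify the distributions $p_t^m$ and the tests. Put $\beta=1-\rho$ and
\[
\Lambda=\log\frac{2KTB}\delta,\quad\gamma=\frac\beta{K^{1/4}},\quad\tau=\frac{K^{1/4}}{16},\quad\alpha=\min\Big\{1,\frac\Lambda\gamma\sqrt{\frac DT}\Big\},\quad J=1+\Big\lfloor\frac{\log(3/\alpha)}{\log(1+\gamma)}\Big\rfloor.
\]
The algorithm keeps a matrix $\bV_t$, starting from $\bV_1=B^{-2}\bI_D$. The objects below are defined for each time $t$ and each candidate $m\in\cM$. We suppress both indices.

\medskip\noindent\textbf{Groups and probes.} Let $u_a=\alpha+\max_{a'}m(a')-m(a)\in[\alpha,3]$. Group the actions by the value of $\lfloor\log(u_a/\alpha)/\log(1+\gamma)\rfloor$. There are at most $J$ groups. The \emph{leader} $\ell(a)$ is the action with the highest forecast in the group of $a$. Thus
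\begin{equation}\label{eq:group}
0\le m(\ell(a))-m(a)\le\gamma u_a,\qquad u_a/2\le u_{\ell(a)}\le u_a.
\end{equation}
Let $\bpsi_a=\bphi_a-\bphi_{\ell(a)}$ and $w_a=\|\bpsi_a\|_{\bV^{-1}}$. If some action has $w_a>\gamma u_a$, the \emph{probe} $b$ is the one with the largest $w_a$ among these, and $w:=w_b$. Otherwise there is no probe, and $w:=0$. In both cases
\begin{equation}\label{eq:width}
w_a\le\gamma u_a+w\qquad\text{for all }a.
\end{equation}

\noindent\textbf{Sampling.} Give each action $a$ the mass
\begin{equation}\label{eq:p}
\frac\alpha{4Ku_a}+\frac{\alpha\,1_{\{a=\ell(a)\}}}{4Ju_a}+\frac{1_{\{a=b\}}+1_{\{a=\ell(b)\}}}8,
\end{equation}
omitting the last term if there is no probe. These masses sum to at most $3/4$. Put the remaining mass on $\argmax_am(a)$, and call the result $p$. Define the functions $\iota_a(\cdot)=1_{\{\cdot\,=a\}}/p(a)$ and $\chi_a=\iota_a-\iota_{\ell(a)}$ on $[K]$.

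\medskip\noindent\textbf{Tests.} Let $\cN\subset\RR^D$ be the product of $K$ copies of a $\frac1T$-net of the ball of radius $B$ in $\RR^d$, with $|\cN|\le(3BT)^D$. There are four kinds of tests.
\begin{enumerate}
\item The \emph{level test} has weight $1/4$ and bets $g\equiv-\alpha/8$.
\item For each $\bvt\in\cN$, a \emph{leader test} has weight $1/(4|\cN|)$. It bets $g=\frac\alpha{64J}\,\iota_{\ell(a^\circ)}$, where $a^\circ=\argmax_a\langle\bvt,\bphi_a\rangle$.
\item For each $\bvt\in\cN$, a \emph{tie test} has weight $1/(4|\cN|)$. It bets $g=2^{-10}y'\chi_b$, where $y'$ is $\langle\bvt,\bpsi_b\rangle$ clipped to $[-4,4]$. If there is no probe, it bets $0$.
\item For each list of $M\le(K+16T)/\tau^2$ triples from $[T]\times[K]\times\{\pm1\}$, including the empty list, a \emph{repair test} has weight $\frac18(4KT)^{-M}$. It stores a vector $\bv\in\RR^D$, initially $\bm0$. At time $t$ it forms $\bv'$ by adding $\sigma\tau\bpsi_a/w_a$ to $\bv$ for every entry $(t,a,\sigma)$ of its list with $w_a>0$. It then computes
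\[
\hat y_a=\bpsi_a^\top\bV^{-1}\bv',\qquad c=\argmax_a\Big(\hat y_a-\frac{3\beta u_a}{16}\Big),\qquad S=\hat y_c-\frac{3\beta u_c}{16}-\tau w,
\]
and bets $g=\frac{\beta\alpha}{2^{10}K}1_{\{S>0\}}\chi_c$.
\end{enumerate}
There are $(2KT)^M$ lists of length $M$, so all weights together sum to at most $1$. By \eqref{eq:p} and $u_a\le3$, every bet is bounded by $1/4$ in absolute value.

\begin{algorithm}[t]
\caption{\texttt{NTB} (Near-Tie Bandit)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $T$, $\delta$, $\rho$, $R$, $R_\theta$
\FOR{time $t=1,2,\dots,T$}
\STATE Observe $\tilde\xb_t$, and compute $p_t^m$ and all bets $g_{t,j}^m$ for every $m\in\cM$
\STATE Find $Q_t$ satisfying \eqref{eq:hedge}; draw $m_t\sim Q_t$ and $a_t\sim p_t^{m_t}$
\STATE Observe $r_t$ and update the wealths by \eqref{eq:wealth}
\STATE In each repair test, replace $\bv$ by the vector $\bv'$ computed for $m_t$
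\STATE If $m_t$ has a probe $b$, set $\bV_{t+1}=\bV_t+\bpsi_b\bpsi_b^\top$; otherwise set $\bV_{t+1}=\bV_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The tie tests verify that the probed pairs really are nearly tied. This implies that one repair test with a short list predicts all differences within groups. That test would profit if some action were much better than its leader. The leader tests handle comparisons between groups, and the level test keeps the forecasts of the played actions from being too high.

In the clipped policy setting we toss a coin at each time. With probability $1-Kp_0$ we run one round of Algorithm \ref{alg}, with $\delta/2$ in place of $\delta$. Otherwise we play a uniformly random action, and give the algorithm a dummy round with context $\bm0$ and reward $0$. Our main result is the following (proof in Appendix \ref{app:regret}).

\begin{theorem}\label{thm:regret}
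Let Assumptions \ref{ass:bounded} and \ref{ass:gap} hold. There is a universal constant $C$ such that for all $K\ge2$, $d,T\ge1$ and $\delta\in(0,1)$:

(i) For the standard setting, with probability at least $1-\delta$, Algorithm \ref{alg} satisfies
\[
\Reg(T;\pi^*)\le\frac{CR}{1-\rho}\,K^{3/4}\sqrt{dT}\,\log\frac{2KT\max\{1,R_\theta/R\}}\delta.
\]

(ii) For the clipped policy setting with any $p_0<1/K$, the variant above satisfies the same bound on $\Reg(T;\bar\pi^*)$ with probability at least $1-\delta$.
\end{theorem}

\begin{remark}\label{rem:exp4}
Under Assumption \ref{ass:gap}, the greedy policy of a parameter within $(1-\rho)/T$ of $\btheta^*$ has total regret $\cO(1)$. A net of this precision has logarithmic size $\tilde\cO(Kd)$. The algorithm Exp4.P has regret $\cO(\sqrt{KT\log(N/\delta)})$ against $N$ policies \citep{beygelzimer2011}, which gives the baseline $\tilde\cO(K\sqrt{dT})$. For fixed $\rho$, Theorem \ref{thm:regret} improves on it by a factor $K^{1/4}$, up to logarithms. The baseline depends only logarithmically on $1/(1-\rho)$, so it is preferable when $1-\rho<K^{-1/4}$.
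\end{remark}

\subsection{Lower bounds}\label{sec:lower}

The next theorem shows that the exponent $3/4$ cannot be lowered, and that the dependence on $1/(1-\rho)$ cannot be made logarithmic (proof in Appendix \ref{app:lower}).

\begin{theorem}\label{thm:lower}
There is a universal $c_0>0$ with the following property. Let $K\ge2$, $T\ge K^2d^2$, $\rho\in[0,1)$, $p_0\in[0,\frac1{2K}]$ and $R=R_\theta=1$. For every algorithm for Setting 2, and in each case below, some environment satisfying Assumptions \ref{ass:bounded} and \ref{ass:gap} makes $\EE\,\Reg(T;\bar\pi^*)$ at least the stated quantity.

(i) If $K\le d^2$, with $\bepsilon_t\equiv\bm0$: $\ c_0K^{3/4}\sqrt{dT/\log K}$.

(ii) If $2K\le d$: $\ c_0\min\{K^{3/4}(1-\rho)^{-1/2},\,K\}\sqrt{dT}/\log K$.

(iii) If $2K\le d$, with $(\xb_t,\tilde\xb_t)_{t\in[T]}$ fixed in advance: $\ c_0\min\{K^{1/2}(1-\rho)^{-1},\,K\}\sqrt{dT}/\log K$.
\end{theorem}

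Thus for fixed $\rho$, $K\le d^2$ and $T\ge K^2d^2$, the minimax expected regret is $K^{3/4}\sqrt{dT}$ up to logarithmic factors. This holds in the standard setting, and in the clipped setting for $p_0\le1/(2K)$. Part (iii) shows that when $1-\rho\le K^{-1/2}$, errors raise the regret for fixed contexts from order $\sqrt{KdT}$ to order $K\sqrt{dT}$. The contexts in (i) and (ii) are adaptive, and the errors in (ii) and (iii) are biased.

\section{Discussion and conclusions}

An error that distorts gaps by a bounded factor leaves near ties nearly intact. \texttt{NTB} learns the linear model from these near ties alone. For fixed $\rho<1$ and $K\le d^2$, this matches the best rate possible with exact adaptive contexts, without any knowledge of the error distribution.

\medskip\noindent\textbf{Limitations and future directions.} First, our result is statistical. \texttt{NTB} enumerates exponentially many tests and forecasts and needs an upper bound on $\rho$, whereas \texttt{MEB} is efficient and does not need one. Second, the matching lower bound uses adaptive contexts. For fixed contexts and fixed $\rho>0$, we only know that the optimal exponent of $K$ lies in $[1/2,3/4]$. In particular, we do not claim optimality under the additional assumptions of \citet{guo2023}. Third, we do not determine the rate for $K>d^2$, and our bounds leave the power of $1/(1-\rho)$ between $1/2$ and $1$.

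\appendix

\section{Analysis of the forecaster}\label{app:forecast}

\subsection{Proof of Theorem \ref{thm:forecast}}

The left side of \eqref{eq:hedge} is linear in $Q_t$ and affine in $\mu$. For a fixed $\mu$, the inequality holds when $Q_t$ is the point mass at a grid point within $1/T$ of $\mu$ in every coordinate. By the minimax theorem, one $Q_t$ works for all $\mu$.

Since $\mu_t$ is $\cF_t$-measurable, \eqref{eq:hedge} gives $\EE[\sum_jW_{t,j}\mid\cF_t]\le(1+\frac1T)\sum_jW_{t-1,j}$. Hence $\EE\sum_jW_{T,j}\le e$. Let $X_{t,j}=g_{t,j}(a_t)(r_t-m_t(a_t))\in[-\frac12,\frac12]$. By Markov's inequality, with probability at least $1-\delta/4$,
\begin{equation}\label{eq:first}
\sum_t\log(1+X_{t,j})\le1+\log\frac4{\delta\omega_j}\qquad\text{for all }j.
\end{equation}
For $x\ge-\frac12$ we have $(1+x)^{-1}\le1-x+2x^2$. Also $X_{t,j}^2\le4g_{t,j}(a_t)^2$. Therefore
\[
\EE\big[(1+X_{t,j})^{-1}\mid\cF_t,m_t\big]\le1-\Gamma_{t,j}\le e^{-\Gamma_{t,j}}.
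\]
As $\Gamma_{t,j}$ is determined by $(\cF_t,m_t)$, the variable $\sum_j\omega_j\prod_te^{\Gamma_{t,j}}/(1+X_{t,j})$ has mean at most $1$. So with probability at least $1-\delta/4$,
\[
\sum_t\Gamma_{t,j}\le\sum_t\log(1+X_{t,j})+\log\frac4{\delta\omega_j}\qquad\text{for all }j.
\]
Together with \eqref{eq:first}, this proves \eqref{eq:pass}.\qed

\section{Analysis of \texttt{NTB}}\label{app:regret}

\subsection{Proof of Theorem \ref{thm:regret}}

\noindent\textbf{Standard setting.} It suffices to show that the normalized regret is $\lesssim\alpha T$. This is trivial if $\alpha=1$, so assume $\alpha<1$. Then
\begin{equation}\label{eq:tuning}
\alpha T=\frac{\Lambda\sqrt{DT}}\gamma=\frac{D\Lambda^2}{\gamma^2\alpha},\qquad J\lesssim\frac\Lambda\gamma,\qquad\tau\gamma=\frac\beta{16}.
\end{equation}
The bound on $J$ uses $\Lambda\ge1$, $\alpha\ge T^{-1/2}$ and $\log(1+\gamma)\ge\gamma/2$.

We work on the event \eqref{eq:pass}. From now on, all objects from Section \ref{sec:ntb} refer to the realized forecast $m_t$, and we usually omit the time index. Define $\bar w=\min\{1,w\}$ and
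\[
y_a=\langle\btheta^*,\bpsi_a\rangle,\qquad z_a=\mu(a)-\mu(\ell(a)).
\]
By Assumption \ref{ass:gap},
\begin{equation}\label{eq:yz}
y_a\text{ and }z_a\text{ have the same sign},\qquad\beta|z_a|\le|y_a|\le2|z_a|\le4.
\end{equation}
A probe satisfies both $\gamma u_b<w$ and $\gamma u_b\le3$, so
\begin{equation}\label{eq:ub}
\gamma u_b\le3\bar w.
\end{equation}
Since $\det\bV_{t+1}=(1+w^2)\det\bV_t$ and $\|\bpsi_b\|_2^2\le2$, the usual elliptical potential argument \citep{abbasi2011} gives
\begin{equation}\label{eq:elliptic}
\sum_t\bar w^2\le2\sum_t\log(1+w^2)\le2D\log\Big(1+\frac{2B^2T}D\Big)\lesssim D\Lambda,\qquad\text{and so}\qquad\sum_t\frac{\bar w}\gamma\lesssim\alpha T.
\end{equation}
The last step is the Cauchy--Schwarz inequality. We need three lemmas, proved in Appendix \ref{app:additional}. The first two are used to prove the third.

\begin{lemma}\label{lem:tie}
On the event \eqref{eq:pass}, $\|\btheta^*\|_{\bV_{T+1}}^2\lesssim D\Lambda$.
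\end{lemma}

\begin{lemma}\label{lem:repair}
On every trajectory, some repair test with a list of length $M\le\|\btheta^*\|^2_{\bV_{T+1}}/\tau^2$ satisfies $|\hat y_a-y_a|\le\tau w_a$ for all actions at all times.
\end{lemma}

\begin{lemma}\label{lem:within}
On the event \eqref{eq:pass}, $\sum_t\max_a(z_a-u_a/4)\lesssim\alpha T$.
\end{lemma}

Fix $\bvt\in\cN$ whose $K$ blocks are each within $1/T$ of those of $\btheta^*$. Let $a^\circ=\argmax_a\langle\bvt,\bphi_a\rangle$ and $l=\ell(a^\circ)$. By Assumption \ref{ass:gap},
\[
\mu(a^*)-\mu(a^\circ)\le\beta^{-1}\langle\btheta^*,\bphi_{a^*}-\bphi_{a^\circ}\rangle\le\frac2{\beta T}.
\]
These terms sum to at most $2/\beta\le2\alpha T$. Since $m(l)-\EE_pm=\EE_pu-u_l$, we have the identity
\begin{equation}\label{eq:decomp}
\mu(a^\circ)-\EE_p\mu=\Big[z_{a^\circ}-\frac{u_l}2\Big]+\Big[\mu(l)-m(l)-\frac{u_l}2\Big]+\EE_pu+\EE_p[m-\mu].
\end{equation}
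We bound the sum over $t$ of each of the four terms.

For the first term, $u_l/2\ge u_{a^\circ}/4$ by \eqref{eq:group}, so Lemma \ref{lem:within} applies.

For the second, $\EE_p\iota_l^2=1/p(l)\le4Ju_l/\alpha$. Hence the leader test of $\bvt$ has
\[
\Gamma\ge\frac\alpha{64J}\Big[\mu(l)-m(l)-\frac{u_l}2\Big].
\]
By \eqref{eq:pass} and \eqref{eq:tuning}, the sum of the second term is $\lesssim JD\Lambda/\alpha\lesssim\alpha T$.

For the third, the action with the highest forecast has $u_a=\alpha$. So \eqref{eq:p}, \eqref{eq:group} and \eqref{eq:ub} give $\EE_pu\le\frac\alpha4+\frac\alpha4+\frac{3\bar w}{4\gamma}+\alpha$. The sum is $\lesssim\alpha T$ by \eqref{eq:elliptic}.

For the fourth, the level test has $\Gamma=\frac\alpha8(\EE_p[m-\mu]-\alpha)$. So the sum is $\lesssim\alpha T+\Lambda/\alpha\lesssim\alpha T$.

We have shown that $\sum_t[\mu_t(a_t^*)-\EE_{p_t}\mu_t]\lesssim\alpha T$ with probability at least $1-\delta/2$. Finally, $\EE_{p_t}\mu_t-\EE_{\pi_t}\mu_t$ has mean zero given $\cF_t$ and is bounded by $2$. By Azuma's inequality, its sum is at most $2\sqrt{2T\log(2/\delta)}\lesssim\alpha T$ with probability at least $1-\delta/2$. Multiplying by $R$ proves (i).

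\medskip\noindent\textbf{Clipped policy setting.} Let $I_t\in\{0,1\}$ indicate that the real round is passed to Algorithm \ref{alg}, and let $q_t$ be the policy it would use in that case. Then $\pi_t=p_0+(1-Kp_0)q_t$. The quantity $Y_t=\mu_t(a_t^*)-\EE_{q_t}\mu_t\in[0,2]$ is known before the coin is tossed. Algorithm \ref{alg} faces an environment of the type in Section \ref{sec:setting}, with contexts $(I_t\xb_t,I_t\tilde\xb_t)$, and its regret there is $\sum_tI_tY_t$. Part (i) bounds this sum with probability at least $1-\delta/2$. By \eqref{eq:clipped}, $\Reg(T;\bar\pi^*)=\sum_t(\EE I_t)Y_t$. By Azuma's inequality, this exceeds $\sum_tI_tY_t$ by at most $2\sqrt{2T\log(2/\delta)}$ with probability at least $1-\delta/2$. This proves (ii).\qed

\section{Analysis of the lower bounds}\label{app:lower}

All rewards in this section take values in $\{\pm1\}$. The divergence from the law with mean $x$ to the law with mean $y$ is at most their $\chi^2$ divergence:
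\begin{equation}\label{eq:kl}
\KL(x\,\|\,y)\le\frac{(x-y)^2}{1-y^2}.
\end{equation}
Let $U$ be the uniform law on $\{\pm1\}^n$. We use Marton's transportation inequality (\citealp{marton1986}; \citealp[Chapter 8]{boucheron2013}). It states that every law $P$ on $\{\pm1\}^n$ has a coupling with $U$ whose expected Hamming distance is at most $\sqrt{n\KL(P\|U)/2}$. Equivalently, $\bxi\sim P$ and $\bzeta\sim U$ can be coupled so that
\begin{equation}\label{eq:marton}
\EE\langle\bxi,\bzeta\rangle/n\ge1-\sqrt{2\KL(P\|U)/n}.
\end{equation}
We also use a version of the argument of \citet{auer2002}, proved in Appendix \ref{app:needle}.

\begin{lemma}\label{lem:needle}
Let $H\ge K$, $\Delta=\frac1{32}\sqrt{K/H}$ and $\mu^0,\mu^1\in[-\Delta,\Delta]^K$. Let $A$ be uniform on $[K]$. Suppose action $a$ has mean $\mu^1(a)$ if $a=A$, and $\mu^0(a)$ otherwise. Then any distribution $q$ computed from at most $H$ adaptively chosen pulls satisfies $\EE q(A)\le1/K+1/16$.
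\end{lemma}

\subsection{Proof of Theorem \ref{thm:lower}}

By \eqref{eq:clipped} and $1-Kp_0\ge1/2$, it suffices to bound $\sum_t\EE Y_t$ from below, where $Y_t=\mu_t(a_t^*)-\EE_{q_t}\mu_t$. We do this on average over a random environment. We may fix the agent's random seed. The horizon is split into $F\le Kd$ phases of length $H=\lfloor T/F\rfloor\ge Kd$, and leftover rounds have $\xb_t=\tilde\xb_t=\bm0$. Put $\Delta=\frac1{32}\sqrt{K/H}$, so that $\Delta^2d\le1$. We will show that $\EE Y_t\ge\Delta/8$ in every round of every phase. This gives
\begin{equation}\label{eq:total}
\sum_t\EE Y_t\ge FH\Delta/8\gtrsim\sqrt{KFT}.
\end{equation}

\noindent\textbf{Bounded $K$.} Take $F=d$, and let $\xb_t=\tilde\xb_t=\eb_i$ in phase $i$. Let the $i$-th entry of $\btheta_a^*$ be $\Delta1_{\{a=A_i\}}$, with the $A_i$ independent and uniform. Lemma \ref{lem:needle} gives $\EE Y_t\ge7\Delta/16$, so the regret is $\gtrsim\sqrt{KdT}$. This proves all three parts for $K$ below any universal constant. From now on $K$ is large enough that $\sqrt K\ge2^{10}L$, where $L=\log(2eK)$.

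\medskip\noindent\textbf{Construction.} Let $\beta=1$ in part (i), and $\beta=1-\rho$ otherwise. Set
\[
n=\lceil\max\{\beta\sqrt K,2^{10}L\}\rceil\ \text{ in (i) and (ii)},\qquad n=\lceil2^{10}L\rceil\ \text{ in (iii)},\qquad h=2n+\frac{K\beta^2L}n.
\]
We use $G$ disjoint blocks of $n$ coordinates. In (i), $G=\lfloor d/n\rfloor$. In (ii) and (iii), we first reserve $K$ extra coordinates and take $G=\lfloor(d-K)/n\rfloor$. The conditions on $d$ give $G\ge d/(4n)$. The blocks are used one after another, each for $N$ phases, where
\[
N=1+\Big\lfloor\frac{nK}{128h}\Big\rfloor\ \text{ in (i) and (ii)},\qquad N=1+\Big\lfloor\frac K{2^{13}h}\Big\rfloor\ \text{ in (iii)}.
\]
Since $h\ge2n$, we have $N\le K$, so $F=GN\le Kd$.

For each block, draw $\bxi_1,\dots,\bxi_K$ independently from $U$, and let $\btheta_a^*$ equal $\beta\Delta\bxi_a/\sqrt n$ on that block. On the extra coordinates, if any, let $\btheta_a^*$ equal $\Delta\sqrt K\eb_a$. All other entries are zero, so $\|\btheta_a^*\|_2^2\le\Delta^2d\le1$.

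Each phase uses one vector $\bzeta\in\{\pm1\}^n$. Throughout the phase, $\tilde\xb_t$ equals $\bzeta/\sqrt n$ on the current block and zero elsewhere. Define
\[
c_a=\langle\bxi_a,\bzeta\rangle/n,\qquad f(x)=\beta x+(1-\beta)(x-\tfrac12)_+.
\]
In (i), let $\xb_t=\tilde\xb_t$. In (ii) and (iii), let $\xb_t$ equal $(f(c_a))_{a\in[K]}/\sqrt K$ on the extra coordinates and zero elsewhere. In every case
\[
\mu_t(a)=\Delta f(c_a),\qquad\langle\btheta_a^*,\tilde\xb_t\rangle=\beta\Delta c_a.
\]
The slopes of $f$ lie in $[\beta,1]$. So each gap computed from $\tilde\xb_t$ is the true gap times a factor in $[\beta,1]$, and Assumption \ref{ass:gap} holds. On $[-1,1]$ we also have $|f|\le1$ and $f(x)\ge x-\frac12$.

To choose $\bzeta$, draw a fresh uniform action $A$. In (iii), set $\bzeta=\bxi_A$. All contexts can then be drawn before the interaction starts.

For (i) and (ii), let $\cG$ consist of all observations before the phase, together with the pairs $(A,\bxi_A)$ of all earlier phases. Define a law $P_a$ on $\{\pm1\}^n$ as follows. If $\bxi_a$ is recorded in $\cG$, then $P_a$ is the point mass at $\bxi_a$. Otherwise
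\[
P_a(\bxi)\propto\prod_s\big[1+r_s\Delta f(\langle\bxi,\bzeta_s\rangle/n)\big],
\]
where $s$ ranges over the earlier pulls of $a$ in the current block, and $\bzeta_s$ is the vector used at time $s$. Take the coupling \eqref{eq:marton} of $P_A$ and $U$, and draw $\bzeta$ from its conditional law given $\bxi_A$. This rule uses only the parameters and the past, so it defines a valid environment.

We define $\cG$ and $P_a$ in the same way in (iii). In all three parts, the conditional law of $(\bxi_a)_a$ given $\cG$ is $\bigotimes_aP_a$. Indeed, the law of each earlier $\bzeta$ depended only on quantities recorded in $\cG$, so it contributes a constant to the likelihood. Each remaining factor that involves the current block depends on a single $\bxi_a$.

\medskip\noindent\textbf{The other actions have small means.} Given $A$, the vector $\bzeta$ is uniform and independent of $(\bxi_a)_{a\ne A}$. In (iii) this is immediate. In (i) and (ii) it holds even given $\cG$, by the product form above. So for $a\ne A$, Hoeffding's inequality bounds each tail of $c_a$ beyond $x$ by $e^{-nx^2/2}$, and
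\[
\EE\max_{a\ne A}c_a^2\le\int_0^\infty\min\{1,2Ke^{-ny/2}\}\,dy=\frac{2L}n.
\]
Since $f(x)=\beta x$ for $x\le\frac12$,
\begin{equation}\label{eq:bulk}
\kappa:=\EE\max_{a\ne A}f(c_a)^2\le\frac{2\beta^2L}n+Ke^{-n/8}\le\frac{2\beta^2L}n+\frac1K\le\frac1{256}.
\end{equation}

\noindent\textbf{Each phase reveals little.} Let $\mathcal I=\EE\sum_a\KL(P_a\|U)$. This is the mutual information between $\cG$ and the vectors $(\bxi_a)_a$ of the current block. It is zero when the block starts. We bound its increase over one phase by the chain rule, revealing in turn $A$, $\bxi_A$, $\bzeta$ and the rewards.

The action $A$ contributes nothing, $\bxi_A$ contributes at most $n\log2$, and $\bzeta$ then contributes nothing. A reward of action $A$ contributes nothing, since its mean is known by then. For a reward of another action, we compare with a fair sign and use \eqref{eq:kl}. Each round therefore contributes at most $\EE[1_{\{a_t\ne A\}}\mu_t(a_t)^2]\le\Delta^2\kappa$. By \eqref{eq:bulk}, the total increase is at most $n+H\Delta^2\kappa=n+K\kappa/2^{10}\le h$. At the start of every phase we thus have $\mathcal I\le(N-1)h$, which gives
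\begin{equation}\label{eq:info}
\mathcal I\le nK/128\ \text{ in (i) and (ii)},\qquad\mathcal I\le2^{-13}K\ \text{ in (iii)}.
\end{equation}

\noindent\textbf{Regret in parts (i) and (ii).} By \eqref{eq:marton}, Jensen's inequality and \eqref{eq:info},
\[
\EE c_A\ge1-\sqrt{2\mathcal I/(nK)}\ge7/8.
\]
Given $\cG$, the joint law of $(A,\bzeta,(\bxi_a)_a)$ can also be generated as follows. Draw $\bzeta\sim U$. Independently for each $a$, draw $\bxi_a^0\sim P_a$, and draw $\bxi_a^1$ from the coupling of $P_a$ and $U$ conditioned on $\bzeta$. Finally, draw $A$ uniformly, and set $\bxi_a=\bxi_a^1$ if $a=A$ and $\bxi_a=\bxi_a^0$ otherwise. Conditionally on $\cG$, $\bzeta$ and all the $\bxi_a^0,\bxi_a^1$, the phase is an instance of Lemma \ref{lem:needle}. Hence $\EE q_t(A)\le1/8$. With \eqref{eq:bulk},
\begin{equation}\label{eq:round}
\EE Y_t\ge\Delta\,\EE\Big[f(c_A)-q_t(A)-\max_{a\ne A}|f(c_a)|\Big]\ge\Delta\Big(\frac38-\frac18-\frac1{16}\Big)=\frac{3\Delta}{16}.
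\end{equation}
Since $n\ge\beta\sqrt K$, we have $h\le3nL$. So $N\gtrsim K/L$ and $F\gtrsim Kd/(nL)$. In (i) this gives $F\gtrsim d\sqrt K/L$. In (ii) it gives $F\gtrsim d\min\{\sqrt K/\beta,K\}/L^2$. Both claims now follow from \eqref{eq:total}.

\medskip\noindent\textbf{Regret in part (iii).} Fix a phase and keep all earlier phases as they are. Consider a modified version of this one phase, in which $\bzeta$ is drawn from a maximal coupling of $P_A$ and $U$, conditioned on $\bxi_A$. By Pinsker's inequality, Jensen's inequality and \eqref{eq:info},
\[
\PP(\bzeta\ne\bxi_A)\le\sqrt{\mathcal I/(2K)}\le2^{-7}.
\]
In particular $\EE c_A\ge7/8$ in the modified phase. The derivations of \eqref{eq:bulk} and \eqref{eq:round} use no other property of the coupling, so both hold for the modified phase. The modified and actual phases can be run so that they coincide when $\bzeta=\bxi_A$. Since $0\le Y_t\le2\Delta$, the actual phase has $\EE Y_t\ge3\Delta/16-2^{-6}\Delta\ge\Delta/8$.

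Here $h\lesssim L+K\beta^2$, so $F\gtrsim d\min\{K,\beta^{-2}\}/L^2$. Now apply \eqref{eq:total}, and fix a realization of the parameters and contexts whose expected regret is at least the average.\qed

\section{Additional proofs}\label{app:additional}

\subsection{Proof of Lemma \ref{lem:tie}}

Consider the tie test of the point $\bvt$ fixed in Appendix \ref{app:regret}, at a time with a probe $b$. As $|y_b|\le4$, clipping does not increase the distance to $y_b$, so $|y'-y_b|\le2/T$. By \eqref{eq:group} and \eqref{eq:p},
\[
\big|\EE_p[\chi_b\cdot(\mu-m)]-z_b\big|\le\gamma u_b,\qquad\EE_p\chi_b^2\le16.
\]
Using $|y'|\gamma u_b\le y'^2/8+2\gamma^2u_b^2$, we obtain
\[
2^{10}\Gamma\ge y'z_b-|y'|\gamma u_b-\frac{y'^2}8\ge y'z_b-\frac{y'^2}4-2\gamma^2u_b^2.
\]
By \eqref{eq:yz}, $y'z_b\ge y_b^2/2-4/T$ and $y'^2\le y_b^2+16/T$. With \eqref{eq:ub}, this gives
\[
2^{10}\Gamma\ge\frac{y_b^2}4-\frac8T-18\bar w^2.
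\]
At times without a probe, $\Gamma=0$. Summing over $t$ and applying \eqref{eq:pass} and \eqref{eq:elliptic}, we find that the sum of $y_b^2$ over times with a probe is $\lesssim D\Lambda$. This sum equals $\|\btheta^*\|^2_{\bV_{T+1}}-\|\btheta^*\|^2_{\bV_1}$, and $\|\btheta^*\|_{\bV_1}^2\le K\le D$.\qed

\subsection{Proof of Lemma \ref{lem:repair}}

This is the repair argument of \citet{jin2026}, with the zero vector in place of the ridge estimate. Fix the trajectory, and build a list by going through the times in order, starting from $\bv=\bm0$. At time $t$, as long as some action has $|\bpsi_a^\top\bV_t^{-1}\bv-y_a|>\tau w_a$, append $(t,a,\sigma)$ with $\sigma=\mathrm{sign}(y_a-\bpsi_a^\top\bV_t^{-1}\bv)$, and add $\sigma\tau\bpsi_a/w_a$ to $\bv$. Such an action has $\bpsi_a\ne\bm0$, so $w_a>0$.

Consider the potential
\[
\Phi=\|\bv\|^2_{\bV_t^{-1}}-2\langle\btheta^*,\bv\rangle=\|\btheta^*-\bV_t^{-1}\bv\|_{\bV_t}^2-\|\btheta^*\|_{\bV_t}^2\ge-\|\btheta^*\|^2_{\bV_{T+1}}.
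\]
It starts at $0$, and it does not increase when $\bV_t$ is replaced by $\bV_{t+1}\succeq\bV_t$. Appending a triple changes it by
\[
\tau^2-\frac{2\tau}{w_a}\big|y_a-\bpsi_a^\top\bV_t^{-1}\bv\big|\le-\tau^2.
\]
So the procedure stops with $M\le\|\btheta^*\|^2_{\bV_{T+1}}/\tau^2$ triples. By \eqref{eq:yz}, $\|\btheta^*\|^2_{\bV_{T+1}}\le K+16T$, so this list belongs to a repair test. Along the realized forecasts, that test computes exactly the vectors constructed here.\qed

\subsection{Proof of Lemma \ref{lem:within}}

Take the repair test from Lemma \ref{lem:repair}. It depends on the trajectory, which is allowed because \eqref{eq:pass} holds for all tests at once. By Lemma \ref{lem:tie}, $M+1\lesssim D\Lambda/\sqrt K$. By \eqref{eq:width} and $\tau\gamma=\beta/16$,
\begin{equation}\label{eq:accuracy}
|\hat y_a-y_a|\le\frac{\beta u_a}{16}+\tau w\qquad\text{for all }a.
\end{equation}

Suppose $S>0$. Then \eqref{eq:accuracy} gives $y_c\ge S+\beta u_c/8>0$, and \eqref{eq:yz} gives $z_c\ge S/2+\beta u_c/16$. By \eqref{eq:group} and \eqref{eq:p},
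\[
\EE_p[\chi_c\cdot(\mu-m)]=z_c+m(\ell(c))-m(c)\ge z_c,\qquad\EE_p\chi_c^2\le\frac{8Ku_c}\alpha.
\]
Writing $\lambda=\beta\alpha/(2^{10}K)$, we get
\[
\Gamma\ge\lambda\Big(z_c-\frac{64\lambda Ku_c}\alpha\Big)=\lambda\Big(z_c-\frac{\beta u_c}{16}\Big)\ge\frac{\lambda S}2.
\]
If $S\le0$, then $\Gamma=0$. Therefore \eqref{eq:pass} and \eqref{eq:tuning} imply
\begin{equation}\label{eq:S}
\sum_t\frac{S_+}\beta\lesssim\frac{K(M+1)\Lambda}{\beta^2\alpha}\lesssim\frac{\sqrt KD\Lambda^2}{\beta^2\alpha}=\alpha T.
\end{equation}

We claim that $z_a-u_a/4\le S_+/\beta+2\bar w/\gamma$ for every action $a$. This is clear if $z_a\le0$. It is also clear if $w>1$, since then $\bar w=1$ and $z_a\le2$. In the remaining case, \eqref{eq:yz}, \eqref{eq:accuracy} and the definition of $c$ give
\[
\beta\Big(z_a-\frac{u_a}4\Big)\le y_a-\frac{\beta u_a}4\le\hat y_a-\frac{3\beta u_a}{16}+\tau w\le S+2\tau w=S+\frac{\beta\bar w}{8\gamma}.
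\]
This proves the claim. Summing it over $t$ and using \eqref{eq:S} and \eqref{eq:elliptic} proves the lemma.\qed

\subsection{Proof of Lemma \ref{lem:needle}}\label{app:needle}

Let $\PP_0$ be the law of the observations when the means are $\mu^0$, and let $\PP_a$ be their law given $A=a$. Let $N_a$ be the number of pulls of action $a$. By the chain rule, \eqref{eq:kl} and $\Delta\le1/32$, we have $\KL(\PP_0\|\PP_a)\le8\Delta^2\EE_0N_a$. Pinsker's inequality gives $\EE_aq(a)\le\EE_0q(a)+2\Delta\sqrt{\EE_0N_a}$. Averaging over $a$ and using $\sum_aN_a\le H$, we get
\[
\EE q(A)\le\frac1K+2\Delta\sqrt{\frac HK}=\frac1K+\frac1{16}.
\]
This proves the lemma.\qed

\end{document}
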